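# Convex Hull Representations of the *all_different* Predicate with Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

When the variables of an *all_different* predicate share one domain, lower and upper bounds on sums of variables describe the convex hull of its solutions. We study satisfiable predicates in which each variable has its own finite domain. We attach to the domains a number $m$ of "overloaded segments," computable by matching, and prove that the hull is described by inequalities with at most $m+1$ distinct nonzero coefficients. This bound is attained for every $m$. We then characterize the domains for which bounds on sums describe the hull for every order-preserving choice of the numerical values. They are exactly the domains whose hull is a generalized polymatroid, and they can be recognized in time polynomial in the numbers of variables and values. When such a hull is full-dimensional, we identify all its facets.

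(*Constraint Satisfaction; all_different Predicate; Convex Hull; Facets; Generalized Polymatroids*)

## 1. Introduction

A constraint satisfaction model needs one predicate to say that $n$ variables take distinct values. An integer programming model must say this with linear constraints, and the best relaxation it can have is the convex hull of the solutions. Williams and Yan (2001, Theorem 3) found this hull when all variables range over the same set of more than $n$ consecutive integers. A sum of $h$ variables lies between the sum of the $h$ smallest values and the sum of the $h$ largest, and these *sum inequalities* give all the facets. See also Hooker (2000), and Rado (1952) for the case of exactly $n$ values.

In applications the domains usually differ, either from the outset or after branching and propagation. Some cases of this are understood. Queyranne and Schulz (1995) obtained a supermodular polyhedron for unit jobs with release dates, that is, for variables with individual lower bounds. Sjöstrand (2007) showed that certain sets of permutations with interval restrictions are Bruhat intervals, and the hulls of Bruhat intervals are generalized permutohedra (see Tsukerman and Williams 2015). In another direction, Magos et al. (2012) and Di Summa (2015) extended the Williams–Yan description to systems of predicates with the inclusion property, keeping a common domain. Frank et al. (2014) recognize generalized polymatroids in polynomial time from an explicit list of inequalities, but here that list may be exponentially long.

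In this paper the domains are arbitrary. Let $N=\{1,\dots,n\}$ and let $a_1<\dots<a_k$ be real values. We call $1,\dots,k$ *positions* and write $[s,t]=\{s,\dots,t\}$. Variable $i$ has a domain $D_i\subseteq[1,k]$. A *solution* is an injective map $\pi$ with $\pi(i)\in D_i$ for all $i\in N$, and we assume throughout that one exists. Put
$$x^\pi=(a_{\pi(1)},\dots,a_{\pi(n)}),\qquad P=\operatorname{conv}\{x^\pi:\pi\text{ is a solution}\}.$$

Theorem 1 gives a sharp bound on the number of distinct coefficients needed to describe $P$. The Williams–Yan description is an instance of its lowest case. Theorems 2 and 3 determine the domains for which the sum inequalities describe $P$ for all choices of $a_1<\dots<a_k$, and give a test that is polynomial in $n$ and $k$.

Section 2 contains examples. Section 3 compares two formulations and collects known tools. The results are proved in Section 4.

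## 2. Examples of Use of the Predicate with Different Domains

In these examples $a_t=t$.

### 2.1. Jobs with Time Windows

Two unit jobs have windows $\{1,2\}$ and $\{2,3\}$. The solutions are $(1,2)$, $(1,3)$ and $(2,3)$. No valid bound on a sum excludes $(2,2)$, so the facet $x_2-x_1\ge1$ is needed.

### 2.2. A Row of a Latin Square

Three cells must receive $1,2,3$, and the first cannot receive $2$. Every sum has the same range as it has without this restriction. The hull, however, satisfies the new inequality $x_3-x_2\le1$.

### 2.3. A Machine with Reserved Periods

Two customers have two jobs each. Period 1 is reserved for the first customer and period 2 for the second, so
$$D_1=D_2=\{1\}\cup[3,k],\qquad D_3=D_4=[2,k].$$
We shall see that the hull is a generalized polymatroid for $k=6$ but not for $k=5$.

## 3. Integer Programming Formulations of the Predicate

Formulation 1 is the assignment model
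$$x_i=\sum_{t\in D_i}a_t\lambda_{it},\qquad \sum_{t\in D_i}\lambda_{it}=1,\qquad \sum_i\lambda_{it}\le1,\qquad \lambda\ge0. \tag{1}$$
Its vertices have $0$–$1$ matrices $\lambda$, so it projects onto $P$. Formulation 2 is the relaxation
$$f(S)\le x(S)\le g(S),\qquad S\subseteq N, \tag{2}$$
where $x(S)=\sum_{i\in S}x_i$, and $f(S)$ and $g(S)$ are the minimum and maximum of $x(S)$ over $P$. These are the sum inequalities.

To measure how far (2) may fall short, *pad* the predicate with $k-n$ dummy variables of domain $[1,k]$. A *segment* is a set $Q=D_i\cap[s,t]$, where $s<t$ both belong to $D_i$ and $i$ is a real or dummy variable. Let $V(Q)$ be the set of real and dummy variables $j$ with $D_j\cap[s,t]=Q$. Call $Q$ *overloaded* if
$$\max_\pi|\{j\in V(Q):\pi(j)\le s\}|+\max_\pi|\{j\in V(Q):\pi(j)\ge t\}|>|V(Q)|, \tag{3}$$
where $\pi$ ranges over the padded solutions. Each maximum is an assignment problem. We denote by $m$ the number of overloaded segments. If all domains equal $[1,k]$, then $m=0$.

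A *Hall set* is a nonempty set of variables whose domains together contain exactly as many positions as the set has members. A predicate is *reduced* if each $t\in D_i$ is taken by $i$ in some solution. The *mirror image* of a statement is obtained by reversing the order of the positions.

Suppose that $k=n$ and the predicate is reduced. The average of the matrices $\lambda$ of all solutions is then positive wherever $t\in D_i$. A small change of these entries that preserves row and column sums stays within (1). Such a *perturbation* therefore cannot alter a linear function of $\lambda$ that is constant on the solutions.

A polytope is a *generalized polymatroid*, or *g-polymatroid*, if each edge is parallel to some $e_i$ or $e_i-e_j$. This is one of several equivalent definitions (Frank and Tardos 1988, Fujishige 2005). The next two lemmas are standard, and we include their short proofs.

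**LEMMA 1.** *A polytope in $\mathbb R^N$ is a g-polymatroid if and only if the following holds. For every linear order of $N$ and every division into a prefix $R$ and a suffix $L$, one point of the polytope minimizes $x(S)$ for all prefixes $S\subseteq R$ and maximizes $x(S)$ for all suffixes $S\subseteq L$. This point is then a vertex, and the sum inequalities describe the polytope.*

PROOF. Let $\Gamma$ be the open cone of vectors $w$ that decrease strictly along the order, are positive on $R$ and are negative on $L$. Its closure is generated by the indicators of the prefixes in $R$ and the negated indicators of the suffixes in $L$.

In a g-polymatroid, the sign of $w\cdot d$ is constant on $\Gamma$ for every edge direction $d$. Hence one vertex minimizes $w\cdot x$ throughout the closure of $\Gamma$. Conversely, a point that is optimal throughout $\Gamma$ is the unique optimum for each $w\in\Gamma$. An edge of a forbidden direction would be the optimal face for some $w$ with distinct nonzero entries, so there is no such edge. Finally, the closed cones cover $\mathbb R^N$, so the sum inequalities imply every valid inequality. ∎

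**LEMMA 2.** *Let $0\ne d\in\mathbb R^E$. Let $\mathcal S$ be a family of subsets of $E$, closed under intersection, with $d(S)=0$ for all $S\in\mathcal S$. If the indicators of these sets have rank $|E|-1$, then $d$ is parallel to some $e_i$ or $e_i-e_j$.*

PROOF. By inclusion–exclusion, their span is also spanned by the indicators of the nonempty cells of their Venn diagram inside $\bigcup\mathcal S$. There are thus $|E|-1$ disjoint cells, and $d$ sums to zero on each. Either all are singletons, or one is a pair and the others are singletons. ∎

## 4. Convex Hull Representation of the Predicate

### 4.1. The Number of Distinct Coefficients

**LEMMA 3.** *Let $C_1,\dots,C_q$ be the sets on which $w\in\mathbb R^N$ takes its distinct nonzero values. On the face of $P$ minimizing $w\cdot x$, the vector $(x(C_1),\dots,x(C_q))$ stays in an affine space of dimension at most $m$.*

PROOF. Pad the predicate and give the dummies weight zero. Assignment duality gives numbers $\alpha_i,\varphi_t$ with
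$$\varphi_t\ge\alpha_i-w_ia_t\qquad(t\in D_i),$$
and equality holds whenever an optimal solution has $\pi(i)=t$. Call $t\in D_i$ a *contact* of $i$ if equality holds. If $s<t$ are consecutive contacts of $i$, call $Q=D_i\cap[s,t]$ an *arch* of $i$.

For $r\in Q$, the point $(a_r,\varphi_r)$ lies on the line $\xi\mapsto\alpha_i-w_i\xi$ if $r\in\{s,t\}$, and strictly above it otherwise. This has two consequences. First, all variables having $Q$ as an arch have the same weight. Second, no $j\in V(Q)$ has a contact strictly between $s$ and $t$, because the line of $j$ is weakly below that of $i$ at both $a_s$ and $a_t$.

For an arch $Q$ with ends $s<t$, define two functions of an optimal solution $\pi$:
$$y_Q=|\{j:Q\text{ is an arch of }j,\ \pi(j)\ge t\}|,\qquad z_Q=|\{j\in V(Q):\pi(j)\ge t\}|.$$
Every optimal solution places the other $|V(Q)|-z_Q$ members of $V(Q)$ in $[1,s]$. By (3), $z_Q$ is therefore constant unless $Q$ is overloaded.

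We claim that
$$z_Q=\text{constant}+\sum_{Q'\text{ an arch},\ Q'\cap[s,t]=Q}y_{Q'}. \tag{4}$$
A member of $V(Q)$ whose contacts are all at most $s$, or all at least $t$, contributes a constant to $z_Q$. Any other member $j$ has exactly one arch $Q'$ with $Q'\cap[s,t]=Q$, and $\pi(j)\ge t$ if and only if $\pi(j)\ge\max Q'$. No further variable has such an arch. This proves (4).

When the arches are ordered by size, (4) is triangular with unit diagonal. Thus $y$ is an affine function of $z$, and varies in dimension at most $m$. Finally, $x_j$ is the value at the first contact of $j$, plus $a_t-a_s$ for each arch of $j$ with ends $s<t\le\pi(j)$. Since an arch determines the weight of its variables, each $x(C_h)$ is an affine function of $y$. ∎

**THEOREM 1.** *For arbitrary domains and values, $P$ is described by finitely many inequalities, each having at most $m+1$ distinct nonzero coefficients. If $m=0$, then $P$ is a g-polymatroid and is described by* (2).

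PROOF. Fix a vertex $x^*$ and a linear order of $N\cup\{0\}$. Let $\mathcal C$ consist of those $w\in\mathbb R^N$ for which $x^*$ minimizes $w\cdot x$ and which, with $w_0=0$, are nondecreasing along the order. These finitely many pointed polyhedral cones cover $\mathbb R^N$, and $\min_P w\cdot x$ is linear on each. Their extreme rays therefore supply a description of $P$.

Let $w$ generate an extreme ray of $\mathcal C$, with $C_1,\dots,C_q$ as in Lemma 3. Consider the vectors $v$ that are constant on each $C_h$, vanish elsewhere, and have $v\cdot x$ constant on the optimal face of $w$. By Lemma 3 they form a space of dimension at least $q-m$. For each such $v$ and small $\varepsilon$, both $w\pm\varepsilon v$ belong to $\mathcal C$. Hence $v$ is a multiple of $w$, and $q\le m+1$.

If $m=0$, Lemma 3 shows that every $w$ with distinct nonzero entries has a unique minimizer. As in the proof of Lemma 1, this excludes all forbidden edge directions. ∎

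**EXAMPLE 1.** The bound is attained for every $m$. A common domain settles $m=0$. For $m\ge1$ take
$$n=m+1,\quad k=n+1,\quad a_t=t,\quad D_1=[1,n],\quad D_j=[j,k]\ \ (2\le j\le n).$$

For a segment $[s,t]$ with $t\le n$, the set $V$ has $s+1$ members, and exactly $s$ of them are always placed in $[1,s]$. For $[s,k]$, the set $V$ consists of the dummy and the variables $2,\dots,s$. One of these can take $k$, and all can be placed in $[1,s]$ exactly when $s<n$. So there are exactly $m$ overloaded segments.

Put $c_j=(j-1)/(k-j)$, which increases strictly with $j$, and consider
$$\sum_{j=2}^n c_j(x_j-j)\ge x_1-1. \tag{5}$$
All terms on the left are nonnegative. If $x_1=t\ge2$, then variable $t$ is displaced upwards. Unless it takes $k$ it displaces another variable, and so on until $k$ is reached. These variables contribute at least $c_t(k-t)=t-1$, so (5) is valid.

Equality holds at $(1,\dots,n)$ and at the $n-1$ points obtained from it by setting $x_1=j$ and $x_j=k$. These $n$ points are affinely independent, and (5) is strict at $(1,\dots,n-1,k)$. Thus $P$ is full-dimensional, and (5) is a facet with $m+1$ distinct nonzero coefficients.

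### 4.2. As Many Values as Variables

For reduced predicates with $k=n$, the condition $m=0$ is also necessary. Call $(s,t)$ an *arc* if $s<t$ are consecutive elements of some domain. Every domain is then a directed path.

**THEOREM 2.** *Let $k=n$ and let the predicate be reduced. Then $P$ is a g-polymatroid if and only if $m=0$. In that case:*

(i) *For each order of $N$, one solution $\sigma$ maximizes $|\pi(S)\cap[1,t]|$ for all prefixes $S$ and all $t$.*

(ii) *For each arc $(s,t)$, all solutions place the same number of members of $V(\{s,t\})$ above $s$. The arcs, with their directions ignored, form a forest.*

Statement (i) is the Gelfand–Serganova maximality property of flag matroids. The matroid used below is the usual one associated with an elementary quotient. See Borovik et al. (2003) for both.

PROOF. Sufficiency is part of Theorem 1. Suppose that $P$ is a g-polymatroid.

*Proof of* (i). All points $x^\pi$ have the same norm, so all are vertices, and each edge exchanges the positions of two variables. Choose $w$ positive and strictly decreasing along the order, and let $\sigma$ be its unique minimizer. From any solution there is an improving edge path to $\sigma$. Each step gives the lower of two positions to the earlier variable, which decreases none of the counts in (i).

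Write $T(S)=\sigma(S)$ and $r_t(S)=|T(S)\cap[1,t]|$ for a prefix $S$. By (i), $T(S)$ depends only on $S$, grows with $S$, and is the position set of $S$ in every solution minimizing $x(S)$. Taking an order in which $S\cap S'$ and $S\cup S'$ are prefixes shows that $r_t$ is submodular.

*A constant count.* Let $N_t=\{i:t\in D_i\}$. We show that all solutions place the same number of members of $N_t$ below $t$. For a new element $*$, define
$$r(S)=r_t(S),\qquad r(S\cup\{*\})=r_{t-1}(S)+1\qquad(S\subseteq N).$$
The increment due to $*$ is $0$ if $t\in T(S)$ and $1$ otherwise, so it does not increase with $S$. Hence $r$ is the rank function of a matroid of rank $t$.

Let $Z\cup\{*\}$ be the connected component of $*$, which is the union of the circuits through $*$ (Oxley 2011, Chapter 4). Then $Z$ is the union of the minimal sets $S$ with $t\in T(S)$. In particular $t\in T(Z)$ and $t\notin T(N\setminus Z)$. Any member of such a minimal prefix takes $t$ when it is ordered last in the prefix, so $Z\subseteq N_t$. Rank is additive over components, which gives
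$$r_t(Z)+r_t(N\setminus Z)=t,\qquad r_{t-1}(Z)+r_{t-1}(N\setminus Z)=t-1.$$
Every solution therefore places exactly $r_t(Z)$ members of $Z$ in $[1,t]$, and one fewer in $[1,t-1]$. The variable at $t$ always belongs to $Z$. Since the predicate is reduced, $Z=N_t$, and the count is constant.

*No segment is overloaded.* Suppose that $D_i$ and $D_j$ both contain $s$ and $t$, and that $u\in D_j\setminus D_i$ lies between them. The perturbation that shifts $j$ from $t$ to $s$ and $i$ from $s$ to $t$ changes the count of $N_u$ below $u$. This is impossible, so $V(Q)=N_s\cap N_t$ for every segment $Q$ with ends $s,t$.

Order $N_t\setminus N_s$ first and $N_s\setminus N_t$ last. The resulting $\sigma$ maximizes the count of $N_t\setminus N_s$ below $t$ and minimizes the count of $N_s\setminus N_t$ in $[1,s]$. The corresponding counts of $N_t$ and $N_s$ are constant, so $\sigma$ attains both maxima in (3). Their sum is therefore at most $|V(Q)|$, and $m=0$.

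*Proof of* (ii). The first assertion restates that $\{s,t\}$ is not overloaded. If the arcs contained an undirected cycle, we could perturb around it, shifting along each arc one variable for which that arc joins consecutive domain elements. The count belonging to an arc of the cycle would be changed by its own shift and by no other. This contradicts the first assertion. ∎

### 4.3. The General Case

With spare values, $m=0$ is no longer necessary. The domains $\{1,3\}$ and $\{2,4\}$ give a rectangle, although the segment $\{1,2\}$ of the dummies is overloaded.

Until Theorem 3, assume that there is no Hall set. The sets $\pi(N)$ are the bases of a transversal matroid. There is a unique base $T^-$ of least total value, and it depends only on the order of the values. Call $\pi$ a *lower solution* if $\pi(N)=T^-$, and let $\Lambda_i$ be the set of positions that $i$ takes in lower solutions. The domains $\Lambda_i$ define the *lower predicate* on $T^-$. It is reduced, and its hull is the face $x(N)=f(N)$ of $P$.

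A *lower block* $W$ is the set of variables in a connected component of the bipartite graph $\{(i,t):t\in\Lambda_i\}$. Write $T^-(W)$ for its positions and $\tau_W=\max T^-(W)$ for its *top*. We use three facts about the Dulmage–Mendelsohn decomposition (Lovász and Plummer 1986, Chapter 4):

- $\Lambda_i=D_i\cap T^-(W)$ for $i\in W$.
- For any $i\in W$ and $t\in T^-(W)$, the set $W\setminus\{i\}$ can be matched onto $T^-(W)\setminus\{t\}$.
- The blocks can be ordered so that no domain meets the positions of an earlier block.

Define $T^+$, the *upper* domains $\Upsilon_i$, and the upper blocks $W'$ with their *bottoms* $\beta_{W'}$ as mirror images. Consider the following conditions.

**(C1)** Neither the lower nor the upper predicate has an overloaded segment.

Under (C1), Theorem 2 gives a tree on the positions of each block. It also gives each $S\subseteq N$ a lowest position set $T^-(S)$ in the lower predicate and a highest position set $T^+(S)$ in the upper predicate.

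**(C2)** In each lower block $W$, all arcs point towards $\tau_W$. If $i\in W$ and $\Lambda_i\ne D_i$, then $\tau_W\in\Lambda_i$ and all of $D_i\setminus\Lambda_i$ lies above $\tau_W$. The mirror image holds for upper blocks.

**(C3)** $T^-(R)\cap T^+(N\setminus R)=\emptyset$ for every $R\subseteq N$.

None of these conditions depends on the numerical values.

**LEMMA 4.** *If there is no Hall set, then $P$ is a g-polymatroid if and only if* (C1)–(C3) *hold. Moreover,* (C1) *and* (C2) *imply that every solution lies coordinatewise between a lower and an upper solution.*

PROOF. *Necessity.* Faces of a g-polymatroid are g-polymatroids, so Theorem 2 gives (C1). By Lemma 1, every $f(S)$ is attained by a lower solution.

Fix a lower block $W$, and put $T=T^-(W)$ and $\tau=\tau_W$. Let $i\in W$ and $u\in D_i\setminus T$. Such a pair exists because $W$ is not a Hall set. For each $t\in T$ there is a solution with
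$$\pi(i)=u,\qquad \pi(W\setminus\{i\})=T\setminus\{t\}. \tag{6}$$
To construct it, start from a lower solution and rearrange $W$ as stated. If $u$ belongs to a later block, free it by rearranging that block in the same way. Continue until an unused position is reached.

Write $a(Z)=\sum_{r\in Z}a_r$, and take $t=\tau$ in (6). The inequality $x^\pi(W)\ge f(W)=a(T)$ gives $u>\tau$. The inequality
$$x^\pi(W\setminus\{i\})\ge f(W\setminus\{i\})=a(T)-a_{\max\Lambda_i}$$
gives $\tau\in\Lambda_i$.

Suppose that an arc points away from $\tau$. Choose one nearest to $\tau$, and let $v$ be its tail. Then $v\ne\tau$, and the tree path from $v$ to $\tau$ begins with an arc $(v,v')$. Let $Z$ be the component containing $v$ after $(v,v')$ is deleted, so that $t=\max Z>v$. Use this $t$ in (6), and let $S$ consist of the members of $W$ placed in $Z$. Then $x^\pi(S)=a(Z)-a_t$.

A lower solution $\sigma$ has $\sigma(S)=(Z\setminus Z_1)\cup Z_2$, where $Z_1\subseteq Z$, $Z_2\cap Z=\emptyset$ and $|Z_1|=|Z_2|+1$. Each variable that $\sigma$ places in $Z_1\cup Z_2$ has a lower domain meeting both $Z$ and $T\setminus Z$. For $i$ this follows from $\tau\in\Lambda_i$, and for the others from their positions under $\pi$. Such a domain is a directed path through $(v,v')$. Hence $Z_1\subseteq[1,v]$ and $Z_2$ lies above $v$, giving
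$$x^\sigma(S)\ge a(Z)-a_v>x^\pi(S).$$
So no lower solution attains $f(S)$, a contradiction. With its mirror image, this proves (C2).

For (C3), take an order with prefix $R$. The vertex of Lemma 1 has the same prefix sums within $R$ as the lower solution given by Theorem 2(i). It therefore places $R$ on $T^-(R)$. Likewise it places $N\setminus R$ on $T^+(N\setminus R)$, so these sets are disjoint.

*Sufficiency.* Assume (C1) and (C2), and restrict a solution to a lower block $W$. Suppose that $W$ does not use $v\in T^-(W)$. Let $Z$ be the set of nodes from which $v$ can be reached in the lower tree, including $v$. A lower solution fills $Z$, so at least $|Z|$ lower domains meet $Z$. One of these variables is at present outside $Z$. By (C2), its domain contains $v$ and its position is above $v$. Move it to $v$.

Repeating this step places $W$ on $T^-(W)$ without raising any variable. Treating each block separately gives a lower solution. The mirror argument gives an upper solution.

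Now fix an order with prefix $R$. Use the lower solution from Theorem 2(i) on $R$ and the corresponding upper solution on $N\setminus R$. By (C3) the result is a solution. By the preceding paragraph it has the optimality required in Lemma 1. ∎

Condition (C3) involves $2^n$ sets. To reduce this number we need a lemma about two matroids $A$ and $B$ on a set $E$, with rank functions $r_A$ and $r_B$. Let $\mathcal G$, assumed nonempty, consist of the sets $X$ that are independent in $A$ and have $E\setminus X$ independent in $B$.

Say that $X\in\mathcal G$ *suits* a disjoint pair $(R,L)$ if it both maximizes $|X\cap R|$ and minimizes $|X\cap L|$ over $\mathcal G$. Call $(F,F')$ a *clash* if there are $X_1,X_2\in\mathcal G$ with
$$|X_h\cap F|=r_A(F),\quad |F'\setminus X_h|=r_B(F')\quad(h=1,2),\qquad |X_1\cap F\cap F'|>|X_2\cap F\cap F'|.$$

**LEMMA 5.** (a) *If some disjoint pair is suited by no member of $\mathcal G$, there is a clash with $A|F$ and $B|F'$ connected and $|F|,|F'|\ge2$.*

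(b) *For any clash, no member of $\mathcal G$ suits $(F\setminus F',F'\setminus F)$, and $|F\cup F'|>r_A(F)+r_B(F')$.*

PROOF. (a) The intersection of two integral g-polymatroids is integral (Frank and Tardos 1988). Applied to the independence polytope of $A$ and the reflected independence polytope of $B$, this shows that the hull of $\mathcal G$ is given by
$$x(F)\le r_A(F),\qquad |F'|-x(F')\le r_B(F')\qquad(F,F'\subseteq E).$$
By Lemma 1 it has an edge whose direction $d$ is parallel to no $e_i$ or $e_i-e_j$. By submodularity, the sets $F$ tight on this edge are closed under intersection, as are the tight sets $F'$. If $d(F\cap F')=0$ for all tight pairs, then Lemma 2, applied to the tight sets and these intersections, gives a contradiction.

So $d(F\cap F')\ne0$ for some tight pair. The components of a tight set are tight, so we may take both sets connected. Neither is a singleton, since $d(F)=d(F')=0$. The ends of the edge serve as $X_1$ and $X_2$.

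(b) Suppose that $X$ suits the pair. Comparing it with $X_2$ on $F$ gives $|X\cap F\cap F'|\le|X_2\cap F\cap F'|$. Comparing it with $X_1$ on $F'$ gives $|X\cap F\cap F'|\ge|X_1\cap F\cap F'|$. These inequalities are incompatible.

The sets $X_1\cap F$ and $F'\setminus X_1$ are disjoint and have sizes $r_A(F)$ and $r_B(F')$. Since $X_1$ contains fewer elements of $F\setminus F'$ than $X_2$ does, some element of $F\setminus F'$ lies in neither set. ∎

Say that $R$ *fails* if it violates (C3).

**LEMMA 6.** *Assume that there is no Hall set and that* (C1) *and* (C2) *hold. If any set fails, then one of the following fails:*

1. *$\{i:s\in\Lambda_i\}$, for $s\in T^-$;*
2. *$\{i:D_i\cap[1,t]\subseteq U\}$, for a position $t$ and a directed path $U$ (possibly one node) of the lower forest;*
3. *the complement of the mirror image of a set of type 1 or 2;*
4. *for a lower block $W$ and an upper block $W'$, an arbitrarily chosen maximizer of*
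$$\psi(R)=|T^-(R\cap W)\cap[\beta_{W'},k]|+|T^+(W'\setminus R)\cap[1,\tau_W]|.$$

PROOF. Suppose that no set of types 1–3 fails, but that $t\in T^-(R_0)\cap T^+(N\setminus R_0)$ for some $R_0$.

*Step 1: the two forests.* We claim that if $s\in T^-$ is not a top, then any upper arc leaving $s$ is the lower arc leaving $s$.

Let $(s,s')$ be an upper arc, and let $V$ be its set of variables in the upper predicate. The count of $V$ above $s$ is constant there, and some upper solution puts a member of $V$ at $s$. Hence $s\in T^+(V)$. Also $s\in T^-(\{i:s\in\Lambda_i\})$. As this set of type 1 does not fail, some $i\in V$ has $s\in\Lambda_i$. By (C2), $s'$ follows $s$ in $D_i$ and also in $\Lambda_i$. This proves the claim.

By symmetry, if $s\in T^+$ is not a bottom, then any lower arc entering $s$ is the upper arc entering $s$.

*Step 2: a clash.* Put $E=N\cup\{*\}$ and $D_*=\{t\}$. Let $A$ and $B$ be the transversal matroids of the sets matchable into $[1,t]$ and $[t,k]$, respectively. Then $\mathcal G$ consists of the sets
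$$\pi^{-1}([1,t])\quad\text{and}\quad\pi^{-1}([1,t-1])\cup\{*\} \tag{7}$$
for solutions $\pi$. By Lemma 4, $T^-(R)$ maximizes the count of $R$ in every $[1,s]$ over all solutions, and the mirror image holds for $T^+$. Thus a maximizer of $|X\cap R_0|$ omits $*$, while a minimizer of $|X\cap(N\setminus R_0)|$ contains it. Lemma 5(a) gives a clash $(F,F')$ of connected sets, each with at least two elements.

We also need the following fact: *for any clash $(G,G')$, the set $G\cap N$ fails.* Suppose it does not. Put $R=(G\setminus G')\cap N$ and $L=(G'\setminus G)\cap N$. Take an order with prefixes $R\subseteq G\cap N$ and suffix $L$. Combining a lower and an upper solution as in Lemma 4 gives a solution with $\pi(R)=T^-(R)$ and $\pi(L)=T^+(L)$. Choose a set from (7) as follows:

- If $*\in G\setminus G'$, choose the second.
- If $*\in G'\setminus G$, choose the first.
- Otherwise choose the second if $t\in\pi(L)$, and the first if not.

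In each case the chosen set suits $(G\setminus G',G'\setminus G)$, contrary to Lemma 5(b).

*Step 3: two subtrees.* Let
$$U=\bigcup_{i\in F}D_i\cap[1,t],\qquad U'=\bigcup_{i\in F'}D_i\cap[t,k].$$
Since $A|F$ is connected, the bipartite graph between $F$ and $U$ is connected. As $A|F$ has no coloops, König's theorem gives $r_A(F)=|U|$.

By (C2), the lower blocks with top below $t$ can be matched to positions lying in the domain of no other element of $E$. Their members are coloops of $A$, so they are not in $F$. Every $i\in F\cap N$ therefore has $D_i\cap[1,t]\subseteq\Lambda_i$. By connectedness, $F\cap N$ lies in one lower block $W$, with top $\tau\ge t$, and $U$ is a subtree of its tree. Similarly $r_B(F')=|U'|$, the set $F'\cap N$ lies in one upper block $W'$ with bottom $\beta\le t$, and $U'$ is a subtree of its tree.

Suppose that $U$ is a directed path. The set $G=\{i\in E:D_i\cap[1,t]\subseteq U\}$ contains $F$ and has the same rank. Hence $X_1$ and $X_2$ avoid $G\setminus F$, and $(G,F')$ is a clash. By Step 2 a set of type 2 fails, a contradiction. So some node has two entering arcs within $U$. By symmetry, some node has two leaving arcs within $U'$.

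*Step 4: a common path.* If $*\in F\cap F'$, put $s=s'=t$. Otherwise choose $i\in F\cap F'$, and put
$$s=\max(D_i\cap[1,t]),\qquad s'=\min(D_i\cap[t,k]).$$
By (C2) and $\beta\le t\le\tau$, both positions belong to $\Lambda_i\cap\Upsilon_i$. Thus either $s=s'=t$, or $s<t<s'$ and $(s,s')$ is an arc of both trees. In either case $s=\max U$ and $s'=\min U'$.

Follow $U'$ from $s'$. By Step 1, it follows the lower tree and cannot branch before $\tau$. Since it does branch, it reaches $\tau$. Similarly, $U$ reaches back to $\beta$. The two trees therefore share a directed path $C\subseteq U\cup U'$ from $\beta$ to $\tau$.

Again by Step 1, other lower arcs enter $C$ only at $\beta$, and other upper arcs leave it only at $\tau$. Consequently
$$T^-(W)\cap[\beta,k]=C=T^+(W')\cap[1,\tau].$$

*Step 5: counting.* Put $R=F\cap N$ and $L=(F'\setminus F)\cap N$. Then $T^-(R)\setminus C\subseteq U\setminus C$ and $T^+(L)\setminus C\subseteq U'\setminus C$. Hence
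$$\psi(R)\ge|R|+|L|-|U\setminus C|-|U'\setminus C|=|(F\cup F')\cap N|-|U\cup U'|+|C|.$$
Lemma 5(b) gives $|F\cup F'|>|U|+|U'|$. If $s=s'=t$, then $|U\cup U'|=|U|+|U'|-1$. Otherwise $t\notin U\cup U'$, so $*\notin F\cup F'$. In both cases $\psi(R)>|C|$.

For any maximizer $R^*$ of $\psi$, the sets $T^-(R^*)$ and $T^+(N\setminus R^*)$ must therefore meet in $C$. So $R^*$ fails. ∎

We now allow Hall sets, and let $H$ be their union. Every solution maps $H$ onto $\bigcup_{i\in H}D_i$. The predicate thus splits into a *tight part* on $H$, which we reduce, and a *free part* on $N\setminus H$, from whose domains those positions are deleted. The free part has no Hall set, and $P$ is the product of the two hulls. Collecting the preceding results gives the main theorem.

**THEOREM 3.** *For a satisfiable all_different predicate with arbitrary domains $D_i\subseteq[1,k]$, the following are equivalent.*

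(a) *The sum inequalities* (2) *describe $P$ for every choice of $a_1<\dots<a_k$.*

(b) *$P$ is a g-polymatroid for some choice of $a_1<\dots<a_k$.*

(c) *$P$ is a g-polymatroid for every such choice.*

(d) *The tight part has no overloaded segment, and the free part satisfies* (C1)–(C3).

*Whether they hold can be decided in time polynomial in $n$ and $k$. If all domains are intervals, they are also equivalent to* (2) *describing $P$ for any single choice of values.*

PROOF. A product is a g-polymatroid exactly when both factors are. Theorem 2 and Lemma 4 therefore give (b) ⇒ (d) ⇒ (c), and Lemma 1 gives (c) ⇒ (a).

Assume (a), and take $a_t=2^t$. Consider an edge with ends $x^\pi$ and $x^{\pi'}$. The sum inequalities tight on it have rank $n-1$. Distinct sets of values have distinct sums, so each tight set satisfies $\pi(S)=\pi'(S)$. The sets with this property are closed under intersection, and Lemma 2 gives (b).

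For interval domains the same argument works with any values. Let $\nu_S(I)$ count the members of $S$ whose domain lies in the interval $I$. By Hall's theorem, a set $T$ of size $|S|$ equals $\pi(S)$ for some solution exactly when
$$\nu_S(I)\le|T\cap I|\le|I|-\nu_{N\setminus S}(I)\quad\text{for all intervals }I.$$
These are bounds on differences of the function $t\mapsto|T\cap[1,t]|$. The feasible functions are therefore closed under pointwise maximum and minimum, so a tight sum inequality again determines $\pi(S)$.

It remains to test (d), for which we may take $a_t=t$. The two parts, the lower and upper predicates, their overloaded segments and each set $T^\pm(S)$ are found by matching and assignment computations. This checks the tight part, (C1) and (C2). For (C3), Lemma 6 lists polynomially many sets. Each $\psi$ is supermodular, because the functions $r_t$ in Theorem 2 are submodular. A maximizer can thus be found in polynomial time (Grötschel et al. 1981). ∎

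**COROLLARY 1.** *Let $P$ be a g-polymatroid. It is full-dimensional if and only if there is no Hall set. In that case, for nonempty $S$, the inequality*
$$x(S)\ge\sum_{t\in T^-(S)}a_t$$
*defines a facet if and only if no proper subset of $S$ is a Hall set for the domains $D_i\cap T^-(S)$, and no subset of $N\setminus S$ is a Hall set for the domains $D_i\setminus T^-(S)$. These inequalities and their mirror images give all the facets.*

PROOF. Consider any predicate whose hull is a g-polymatroid. By (2), its affine hull is given by equations $x(J)=f(J)$ with $J\ne\emptyset$. By Theorem 2(i) and Lemma 4, each such equation forces $\pi(J)$ to be constant. If no proper subset of the variables is a Hall set, then Hall's theorem shows that the predicate is reduced, and so $J$ is a Hall set. Conversely, every Hall set gives an equation.

The hull is therefore full-dimensional exactly when there is no Hall set. With as many values as variables, it has codimension one exactly when no proper subset is a Hall set.

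The face $x(S)=f(S)$ is the product of the hulls of the two restricted predicates in the statement, and both are g-polymatroids. It is a facet exactly when their dimensions are $|S|-1$ and $n-|S|$. ∎

For a common domain with $k>n$, every nonempty $S$ passes this test. This recovers Theorem 3 of Williams and Yan.

**EXAMPLE 2.** In Section 2.3, the lower predicate has arcs $(1,3)$, $(2,3)$ and $(3,4)$, and no overloaded segment. For $k=6$ every upper domain is $[3,6]$, so (C1) and (C2) hold. Also $T^-(R)\subseteq[1,|R|+2]$ and $T^+(N\setminus R)=[|R|+3,6]$, which gives (C3). For $k=5$ there is one upper block, with bottom $2$. Here $\Upsilon_1=[3,5]$ neither equals $D_1$ nor contains $2$, so (C2) is violated.

## 5. Conclusion and Further Work

For every satisfiable *all_different* predicate with finite domains, the number of overloaded segments bounds the number of distinct coefficients needed to describe the hull. The domains for which sum inequalities suffice for all values in the given order can be recognized in polynomial time.

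Two questions remain. First, Theorem 1 does not list the coefficients, and explicit families of facets for small positive $m$ would be useful as cutting planes. Second, when domains have holes and the values are fixed, coincidences among subset sums might let (2) describe a hull that is not a g-polymatroid. Theorem 3 does not classify such cases.
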